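# Cell2State Revisited: An Elementary Proof of Nearly Lossless Cell State Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The cell2state method compresses gene-expression profiles by truncating the SVD of a matrix estimated from parent-descendant pairs. Its main theorem says that the quantized embedding retains the mutual information between parent and descendant, up to an exponentially small expected loss. We give a short, self-contained proof of this theorem and of the accompanying distortion bound. The proof compares distances instead of singular vectors, and concludes that the code determines the latent cell type with high probability. It needs no singular-subspace perturbation theorem and no entropy integrals. The one tail bound it uses is derived from the trapezoid rule, in place of an appeal to the matrix Bernstein inequality. The resulting bounds have better constants and no condition number.

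## 1 Introduction

Genetic barcodes link a cell to its descendants, and so provide pairs $(X,X')$ of expression profiles observed at two times. From such pairs one would like to learn a short description of $X$ that is as informative about $X'$ as the whole profile.

The cell2state paper (Anonymous, n.d.; henceforth C2S) does this with a spectral embedding, following Sun et al. (2019). Its main result, Theorem 2, bounds the information lost when the embedding is quantized. The proof has three stages. The matrix Bernstein inequality controls an empirical transition matrix. A $\sin\Theta$ theorem then aligns the estimated embedding with the true one, at the cost of a condition number $\kappa$. Finally, several pages of integrals track the information loss across cell types and quantization cells. **Appendix A** discusses this and other earlier work.

Our proof changes all three stages:

- **Concentration is proved directly.** An elementary trace inequality and a one-step recursion give the required tail bound. Neither Lieb's concavity theorem nor the Golden-Thompson inequality is used.
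- **Alignment is removed.** Distances between embedded cells depend only on the truncated matrix. The triangle inequality controls that matrix, so no rotation or spectral gap enters.
- **The entropy calculation is removed.** When distances are accurate, cells with the same code have the same type, and no information is lost. Otherwise the loss is at most $\log k$, where $k$ is the number of types.

Beyond basic linear algebra and probability, we use only the data-processing inequality and the fact that a variable with $k$ values carries at most $\log k$ of information.

## 2 Markov Model for Single-Cell Dynamics

We work in the setting in which C2S proves its theorems. A parent $X\in\mathcal X$ has an arbitrary distribution, and its descendant $X'$ has conditional law $p(\cdot|X)$. The data are $N$ independent copies $(X_i,X_i')$ of this pair. Mutual information always refers to a fresh pair $(X,X')$, with the data held fixed. Logarithms are natural.

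**Definition 1.** *The transition operator is $\mathbf Pf(x)=\int f(x')\,p(dx'|x)$. The feature space $\mathcal H$ is the span of the coordinates of a fixed map $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi(x)\|^2\le C$ for all $x$.*

**Assumption 1** (low rank). *The image $\mathbf P\mathcal H$ lies in an $r$-dimensional subspace of $\mathcal H$.*

The encoding theorem also assumes finitely many cell types.

**Assumption 2** (blocks). *There is a measurable map $\Omega^*$ from $\mathcal X$ onto $\{1,\dots,k\}$, $k\ge2$, such that:*

*(a) if $\Omega^*(x)=\Omega^*(y)$, then $p(\cdot|x)=p(\cdot|y)$;*

*(b) if $\Omega^*(x)\ne\Omega^*(y)$, then $\mathbf Pf(x)\ne\mathbf Pf(y)$ for some $f\in\mathcal H$.*

Part (b) is not an added hypothesis. It follows from the rank condition in Appendix C.1 of C2S, and the theorem is false without it (see **Appendix B**).

## 3 From Gene Expressions to Quantized Cell States

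### 3.1 Embedding the transition operator as a matrix

Let $\Sigma_0=\mathbb E[\phi(X)\phi(X)^\top]$ and $\Sigma_1=\mathbb E[\phi(X')\phi(X')^\top]$ be invertible, and put $\gamma^{-1}=\max\{\|\Sigma_0^{-1}\|,\|\Sigma_1^{-1}\|\}$. Here $\|\cdot\|$ is the Euclidean or operator norm. Define

$$u(x)=\Sigma_0^{-1/2}\phi(x),\qquad v(x)=\Sigma_1^{-1/2}\phi(x),\qquad P=\mathbb E[u(X)v(X')^\top].$$

Transition laws are compared in the seminorm $\|\mu\|_{\mathcal H}=\|\int v\,d\mu\|$, as in Appendix C.3 of C2S.

### 3.2 Low-rank compression and quantization

The encoder is built in three steps.

(1) Form $\hat P=\frac1N\sum_{i=1}^N u(X_i)v(X_i')^\top$.

(2) Take a top-$r$ SVD truncation $\hat P_r=\hat U_r\hat\Lambda_r\hat V_r^\top$, and set $\hat\Psi(x)=(\hat U_r\hat\Lambda_r)^\top u(x)$.

(3) Partition $\hat\Psi(\mathcal X)$ into countably many measurable sets, and let the code $\hat\Omega(x)$ be the set containing $\hat\Psi(x)$.

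Let $\Psi(x)=(U_r\Lambda_r)^\top u(x)$ be the result of applying step (2) to $P$. Under Assumptions 1 and 2, put

$$\delta=\min_{\Psi(x)\ne\Psi(y)}\|\Psi(x)-\Psi(y)\|.$$

A quantization is *admissible* if each of its sets has diameter at most $\delta/8$. It may depend measurably on the data.

### 3.3 Information-theoretic guarantees

**Theorem 1.** *Let Assumption 1 hold, let $q\in(0,1)$, and put $\ell=\log(2d/q)$. With probability at least $1-q$, all $x,y\in\mathcal X$ satisfy*

$$\Big|\|\hat\Psi(x)-\hat\Psi(y)\|-\|p(\cdot|x)-p(\cdot|y)\|_{\mathcal H}\Big|\le\max\left\{\frac{12C}{\gamma}\sqrt{\frac{\ell}{N}},\ \frac{16C^{3/2}}{\gamma^{3/2}}\frac{\ell}{N}\right\}.$$

Theorem 1 of C2S has the sum of these two terms, with $16\kappa$ and $32\kappa$ in place of $12$ and $16$. Since $\kappa=\|P\|/\sigma_r(P)\ge1$, it follows from ours.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put*

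$$\eta=2d\exp\left(-\frac{\gamma^2N\delta^2}{200C^2}\right).$$

*With probability at least $1-\eta$, every admissible quantization satisfies $I(\hat\Omega(X);X')=I(X;X')$. Moreover, for any admissible choice of quantization,*

$$\mathbb E\big[I(\hat\Omega(X);X')\big]\ge I(X;X')-\eta\log k,$$

*with the expectation taken over the data.*

Because $\frac1{200}>\frac{3}{800\kappa^2}$, this gives the main theorem of C2S exactly as stated there:

$$\mathbb E\big[I(\hat\Omega(X);X')\big]\ge I(X;X')-2d\exp\left(-\frac{3\gamma^2N\delta^2}{800C^2\kappa^2}\right)\log k.$$

It also shows that the expected loss is at most $\Delta$ once $N\ge\frac{200C^2}{\gamma^2\delta^2}\log\frac{2d\log k}{\Delta}$, whatever the value of $\kappa$.

## 4 Summary

Both cell2state guarantees follow from one elementary bound on $\|\hat P-P\|$. Truncation at most doubles this error, so embedded distances are accurate, and a fine quantization then reveals the cell type. The singular vectors themselves never have to be estimated accurately.

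## References

D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *Journal of the ACM*, 54(2), 2007.

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579, 2002.

Anonymous. Cell2State: Learning cell state representations from barcoded single-cell gene-expression transitions. Manuscript submitted for double-blind review, n.d.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670, 2018.

M. Kozdoba and S. Mannor. Score the algebra, not the span: Dimension reduction for transfer operator models of dynamical systems. arXiv:2608.18918, 2026.

M. Löffler, A. Y. Zhang, and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Annals of Statistics*, 49(5), 2021.

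L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42(3):906–945, 2014.

R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 15:203–212, 2010.

D. Paulin, L. Mackey, and J. A. Tropp. Deriving matrix concentration inequalities from kernel couplings. arXiv:1305.0612, 2013.

Y. Sun, Y. Duan, H. Gong, and M. Wang. Learning low-dimensional state embeddings and metastable clusters from time series data. *Advances in Neural Information Processing Systems*, 2019.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

A. Zhang and M. Wang. Spectral state compression of Markov processes. arXiv:1802.02920, 2018.

## A Background and Related Works

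The model, the estimator and the form of both theorems come from C2S, whose proof of the encoding theorem is the only earlier one we know. Its closest predecessor is Sun et al. (2019), where the distortion and misclassification bounds also carry a condition number. Zhang & Wang (2018) study Assumption 2(a) for finite chains under the name aggregability. Kozdoba & Mannor (2026) study embeddings that preserve $\chi^2$ dependence at the population level. That a sufficient statistic preserves mutual information is classical (Cover & Thomas, 2006, Chapter 2).

The estimate $\|\hat P_r-P\|\le2\|\hat P-P\|$ in Lemma 3 is standard; see Achlioptas & McSherry (2007), and Drineas & Ipsen (2018) for related gap-free bounds. In spectral clustering, Löffler et al. (2021) avoid gap conditions by weighting singular vectors by singular values. Lemma 3 applies these ideas to cell2state.

Lemma 2 is a Bernstein-type bound. It follows the trace-exponential method of Ahlswede & Winter (2002), with the symmetric dilation used by Tropp (2012). This method usually relies on the Golden-Thompson inequality, as in Oliveira (2010), or on Lieb's theorem, as in Tropp (2012). We use Lemma 1 instead. Its statement is a known consequence of Golden-Thompson, and the point here is its direct proof. The device of applying the trapezoid rule in two eigenbases comes from Mackey et al. (2014, Lemma 3.4); see also Paulin et al. (2013). Those papers avoid deep trace inequalities by means of exchangeable pairs. We use the absorption step (5), for which we know no earlier source.

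## B Details of the Correspondence with C2S

**The estimator.** The normalization $\Sigma_0^{-1/2}$ in $\hat\Psi$ is that of Algorithm 1 and Appendix C of C2S; its informal Section 3.2 prints $\Sigma_0^{-1}$. Like the proofs in C2S, ours treat $\Sigma_0,\Sigma_1$ as population matrices and take one descendant per parent.

**The rank condition.** Appendix C.1 of C2S assumes $r=\dim\mathbf P\mathcal H\ge k$. By Assumption 2(a), every function in $\mathbf P\mathcal H$ is constant on each type. If all these functions agreed on two different types, then $\dim\mathbf P\mathcal H\le k-1$. So the rank condition implies Assumption 2(b).

Some such condition is necessary. Let $X'=X$ be uniform on $\{1,2,3\}$, with $\phi=\mathbf 1_{\{1\}}$, $r=1$ and $k=3$. Assumptions 1 and 2(a) hold. Yet states $2$ and $3$ always share a code, so the loss is at least $\frac23\log2$ for every $N$.

**The constant.** The proof in C2S ends with an exponent whose denominator is at least $6144\,C^2\kappa^2$, although its theorem states $800\,C^2\kappa^2$. Theorem 2 above establishes the stated version.

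## C Proof of Theorems

### C.1 Consequences of the assumptions

Put $L=C/\gamma$. By construction,

$$\|u(x)\|^2,\ \|v(x)\|^2\le L,\qquad \mathbb E[u(X)u(X)^\top]=\mathbb E[v(X')v(X')^\top]=\mathrm{Id}.\tag{1}$$

Let $m(x)=\int v(x')\,p(dx'|x)$. The coordinates of $m$ span $\mathbf P\mathcal H$, and those of $u$ form a basis of $\mathcal H$. Assumption 1 therefore gives $m=M^\top u$ for a matrix $M$ of rank at most $r$. Conditioning on $X$ and using (1), we get $P=\mathbb E[u(X)m(X)^\top]=M$.

Hence $\operatorname{rank}P\le r$ and $V_r\Psi=P^\top u=m$. Since $V_r$ has orthonormal columns,

$$\|\Psi(x)-\Psi(y)\|=\|m(x)-m(y)\|=\|p(\cdot|x)-p(\cdot|y)\|_{\mathcal H}\le2\sqrt L.\tag{2}$$

### C.2 Lemmas

The first two lemmas bound $\|\hat P-P\|$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 1.** *If $A,B$ are real symmetric matrices and $\|B\|\le1$, then*

$$\operatorname{tr}e^{A+B}\le\operatorname{tr}\big[e^A(\mathrm{Id}+B+2B^2)\big].$$

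*Proof.* For real $a,b$, put $\tau(a,b)=(b-a)(e^{a/2}+e^{b/2})$. The trapezoid rule overestimates the integral of the convex function $e^{t/2}$, so

$$|e^{b/2}-e^{a/2}|\le\tfrac14|\tau(a,b)|.\tag{3}$$

Convexity also gives $e^b-e^a\le(b-a)e^b$. Hence

$$e^b-e^a-(b-a)e^a\le(b-a)(e^b-e^a)=\tau(a,b)(e^{b/2}-e^{a/2})\le\tfrac14\tau(a,b)^2.\tag{4}$$

Choose orthonormal eigenbases with $A\xi_i=a_i\xi_i$ and $(A+B)\zeta_j=b_j\zeta_j$, and let $c_{ij}=\xi_i^\top\zeta_j$. Set $G=e^{A/2}$, $H=e^{(A+B)/2}$ and $T=GB+BH$. Then

$$\xi_i^\top B\zeta_j=(b_j-a_i)c_{ij},\qquad \xi_i^\top(H-G)\zeta_j=(e^{b_j/2}-e^{a_i/2})c_{ij},\qquad \xi_i^\top T\zeta_j=\tau(a_i,b_j)c_{ij}.$$

Thus (3) gives $\|H-G\|_F\le\frac14\|T\|_F$. Since $T=GB+BG+B(H-G)$ and $\|B\|\le1$,

$$\|T\|_F\le2\|BG\|_F+\tfrac14\|T\|_F,\qquad\text{so}\qquad\|T\|_F\le\tfrac83\|BG\|_F.\tag{5}$$

Multiply (4) at $(a_i,b_j)$ by $c_{ij}^2$ and sum over $i,j$:

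$$\operatorname{tr}e^{A+B}-\operatorname{tr}e^A-\operatorname{tr}(e^AB)\le\tfrac14\|T\|_F^2\le2\|BG\|_F^2=2\operatorname{tr}(e^AB^2).\qquad\square$$

**Lemma 2.** *For every $\varepsilon>0$,*

$$\mathbb P\big(\|\hat P-P\|\ge\varepsilon\big)\le2d\exp\left(-\frac{N\min\{\varepsilon^2,2\varepsilon\}}{8L}\right).$$

*Proof.* Write $u_i=u(X_i)$ and $v_i=v(X_i')$, and define the symmetric $2d\times2d$ matrices

$$Y_i=\begin{pmatrix}0&u_iv_i^\top\\ v_iu_i^\top&0\end{pmatrix},\qquad Z_i=Y_i-\mathbb EY_i,\qquad S_n=\sum_{i=1}^nZ_i.$$

The largest eigenvalue of $S_N$ is $N\|\hat P-P\|$. By (1), $\|Z_i\|\le2L$ and

$$\mathbb EZ_i^2\preceq\mathbb EY_i^2=\mathbb E\operatorname{diag}\big(\|v_i\|^2u_iu_i^\top,\ \|u_i\|^2v_iv_i^\top\big)\preceq L\,\mathrm{Id}.$$

Let $\theta=\min\{\varepsilon,2\}/(4L)$, so that $\|\theta Z_n\|\le1$. Apply Lemma 1 with $A=\theta S_{n-1}$ and $B=\theta Z_n$. As $Z_n$ is centered and independent of $S_{n-1}$,

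$$\mathbb E\operatorname{tr}e^{\theta S_n}\le(1+2\theta^2L)\,\mathbb E\operatorname{tr}e^{\theta S_{n-1}}.$$

Iterating from $S_0=0$ gives $\mathbb E\operatorname{tr}e^{\theta S_N}\le2d\,e^{2N\theta^2L}$. By Markov's inequality and $2\theta L\le\varepsilon/2$,

$$\mathbb P\big(\|\hat P-P\|\ge\varepsilon\big)\le e^{-N\theta\varepsilon}\,\mathbb E\operatorname{tr}e^{\theta S_N}\le2d\,e^{-N\theta\varepsilon/2}.\qquad\square$$

The last lemma turns matrix error into distance error.

**Lemma 3.** *Under Assumption 1, all $x,y\in\mathcal X$ satisfy*

$$\Big|\|\hat\Psi(x)-\hat\Psi(y)\|-\|\Psi(x)-\Psi(y)\|\Big|\le4\sqrt L\,\|\hat P-P\|.$$

*Proof.* Suppose $r<d$. Since $\operatorname{rank}P\le r$, the span of the top $r+1$ right singular vectors of $\hat P$ contains a unit vector $z$ with $Pz=0$. Then

$$\|\hat P-\hat P_r\|=\sigma_{r+1}(\hat P)\le\|\hat Pz\|\le\|\hat P-P\|.$$

Hence $\|\hat P_r-P\|\le2\|\hat P-P\|$, which also holds trivially when $r=d$.

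Let $w=u(x)-u(y)$, so $\|w\|\le2\sqrt L$. Because $\hat V_r$ and $V_r$ have orthonormal columns, the two distances equal $\|\hat P_r^\top w\|$ and $\|P^\top w\|$. They differ by at most $\|\hat P_r-P\|\,\|w\|$. $\square$

### C.3 Proof of Theorem 1

*Proof.* Let $\varepsilon=\max\{\sqrt{8L\ell/N},\ 4L\ell/N\}$. Then $\min\{\varepsilon^2,2\varepsilon\}\ge8L\ell/N$, so Lemma 2 gives $\|\hat P-P\|<\varepsilon$ with probability at least $1-q$. On this event, Lemma 3 and (2) bound the distortion by

$$4\sqrt L\,\varepsilon=\max\big\{8\sqrt2\,L\sqrt{\ell/N},\ 16L^{3/2}\ell/N\big\}.$$

Since $8\sqrt2<12$, the claim follows. $\square$

### C.4 Proof of Theorem 2

*Proof.* By Assumption 2(a), $X$ and $X'$ are conditionally independent given $\Omega^*(X)$. Therefore

$$I(X;X')=I(\Omega^*(X);X')\le\log k.\tag{6}$$

By (2) and Assumption 2(b), profiles $x,y$ of different types have $\Psi(x)\ne\Psi(y)$, and so $\|\Psi(x)-\Psi(y)\|\ge\delta$.

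Let $\varepsilon=\delta/(5\sqrt L)$, which is at most $2/5$ by (2). By Lemma 2, the event $\|\hat P-P\|<\varepsilon$ fails with probability at most $2d\exp(-N\delta^2/(200L^2))=\eta$. On this event, Lemma 3 shows that profiles of different types satisfy

$$\|\hat\Psi(x)-\hat\Psi(y)\|\ge\delta-\tfrac45\delta>\tfrac18\delta,$$

so every admissible quantization gives them different codes. Thus $\Omega^*(X)$ is a function of $\hat\Omega(X)$, which is a function of $X$. Applying a function cannot increase mutual information, so

$$I(\Omega^*(X);X')\le I(\hat\Omega(X);X')\le I(X;X').$$

By (6), these three quantities are equal.

Off the event, the loss $I(X;X')-I(\hat\Omega(X);X')$ is at most $\log k$, again by (6). Its expectation is therefore at most $\eta\log k$. $\square$
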